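# Fair caching networks with a constant number of spare slots

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic α-fair placement of equal-sized items in caching networks of arbitrary topology. Each cache may use a few spare slots, and we compare against the optimum without them. For fairness among content items and every fixed α ∈ [0, ∞], we show that $O(\varepsilon^{-8})$ spare slots per cache suffice to attain a $1-\varepsilon$ fraction of the optimal welfare under destination-based routing. On arbitrary fixed paths the fraction is $1-1/e-\varepsilon$, and the constant $1-1/e$ is NP-hard to improve. The number of spare slots does not depend on the network, the catalog, the cache sizes, or α. The algorithm is randomized and runs in expected polynomial time, with a Komlós signing subroutine counted in unit-cost real arithmetic.

The main tool is a rounding theorem for configuration linear programs. Every item keeps all but an ε fraction of its selected configuration, and every capacity is exceeded by only an additive constant. Without the running-time requirement, we determine this constant up to a logarithmic factor: it lies between $\Omega(\varepsilon^{-1})$ and $O(\varepsilon^{-1}\log\varepsilon^{-1})$. Under destination-based routing, and unless NP ⊆ BPP, we also show that constantly many spare slots permit an approximation scheme for user fairness (in expectation) exactly when α < ∞, and for request fairness exactly when α < 1.

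**Keywords:** Caching network; Fairness; Resource augmentation; Max-min allocation; Discrepancy

## 1. Introduction

A caching network lowers routing costs by storing content near its users. Storage is limited, so the operator must decide how the savings are shared. Liu, Li, Ma, Ioannidis and Yeh [1] modeled this decision through α-fair utilities of the *caching gain rate*, the routing cost saved per unit time. They considered fairness among requests, content items, and users.

Their deterministic guarantee comes from submodular maximization. For α ≥ 1, a range that includes proportional fairness and tends to max-min fairness, the guarantee concerns a shifted utility and is measured from the utility of empty caches. When the shift is small, it permits a constant fraction of the parties to gain nothing. Their randomized strategy avoids this, but it is fair only on average over repeated reshuffling of the caches. This leaves a basic question open: *can a single placement be provably close to the fair optimum?*

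With exact capacities, max-min content fairness contains the Santa Claus problem (Section 3.3), for which no constant-factor polynomial-time approximation is known. We show that a constant number of extra slots per cache removes this obstacle. Our contributions are as follows.

- For content fairness and every fixed α ∈ [0, ∞], we obtain ratio $1-\varepsilon$ under destination-based routing and $1-1/e-\varepsilon$ on arbitrary paths. Both use $O(\varepsilon^{-8})$ spare slots per cache (Theorem 1).
- We prove a rounding theorem that protects every item at once, with an additive capacity violation depending only on ε. We determine the best possible violation up to a logarithmic factor; the near-optimal upper bound is existential (Theorem 2).
- The same method gives ratios $1-\varepsilon$ and $1-1/e-\varepsilon$ for max-min allocation with additive and submodular valuations, respectively. Supplies are arbitrary, and each good receives $O(\varepsilon^{-8})$ extra copies (Corollary 1).
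- For destination-based routing, we determine for every fairness notion and every α whether constantly many spare slots permit an approximation scheme (Theorems 1, 3 and 4; Table 1).

**Table 1.** Ratios attainable with constantly many spare slots under destination-based routing. Negative entries are NP-hardness results. In the last two rows, the number of spare slots may depend on α as well as ε.

| Fairness | $0\le\alpha<1$ | $1\le\alpha<\infty$ | $\alpha=\infty$ |
|---|---|---|---|
| Content | $1-\varepsilon$ | $1-\varepsilon$ | $1-\varepsilon$ |
| User | $1-\varepsilon$ in expectation | $1-\varepsilon$ in expectation | no constant ratio |
| Request | $1-\varepsilon$ | no positive ratio | no positive ratio |

Independent rounding of a fractional placement can overload a cache of size $c$ by about $\sqrt{c\log|V|}$ items, where $V$ is the set of nodes. Evicting the excess does little harm on average, but it can ruin an individual item. We remove the dependence on both $c$ and $|V|$. The few copies that matter most to an item are balanced at every cache. The remaining copies are balanced at most of the caches that the item uses. The technical problem is to meet both requirements with one choice of signs.

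Section 2 reviews related work, and Section 3 presents the model. Section 4 gives the placement algorithm, and Section 5 the rounding theorem. Section 6 treats extensions, Section 7 proves hardness, and Section 8 concludes. Proofs are in the appendices.

## 2. Related work

**Caching gain optimization.** Shanmugam et al. [2] and Ioannidis and Yeh [3] obtain ratio $1-1/e$ for the total caching gain. Liu et al. [1] extend this to sums of α-fair utilities. We use their model and their three fairness notions.

**Max-min allocation.** For additive valuations and unit supplies, ratios above $1/2$ are NP-hard [4]. The best known polynomial-time ratios are $n^{-\delta}$ for fixed $\delta>0$, for additive [5] and submodular [6] valuations. Chekuri et al. [7] obtain $(1-1/e-\varepsilon)\mathrm{OPT}$ minus the largest value of one good.

The closest rounding results come from the restricted Santa Claus problem. Feige [8] rounds the configuration LP of Bansal and Sviridenko [9] by repeated sampling and the local lemma. Li [10] recently handled configuration-dependent weights: at unit supply, each player retains $1/32$ of the target, less one good. Li resolves a conflict in favor of the bundle that values the good more, and our level sets implement the same priority rule. These results lose a constant factor and treat large goods separately through a matching. We lose only ε and allow arbitrary weights and supplies, at the price of extra copies.

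**Resource augmentation.** Doubling all supplies gives ratio $1/2$ for additive valuations [11]. If bundles contain at most $s$ goods, an additive violation of $s-1$ suffices for rounding [12]. Akrami et al. [13] show that exact maximin shares can require $\Omega(\log m/\log\log m)$ copies of one of the $m$ goods. We know of no earlier $(1-\varepsilon)$ guarantee for every agent whose additive violation is independent of supplies, bundle sizes, and instance size.

**Discrepancy.** We rely on the recent proof of the Komlós conjecture by Guo, Fang and Lu [14] and on their algorithm [15]. We also use bit-by-bit rounding [16], Harvey's stratified use of the local lemma [17], and the block rounding of Shmoys and Tardos [18]. Fisher information was used for discrepancy by Smirnov and Vershynin [19].

## 3. Model

### 3.1. Caching network

Let $V$ be the set of nodes and $\mathcal C$ a catalog of equal-sized items. Node $v$ has capacity $c_v\in\mathbb N_+$, and links have non-negative costs. A request $r$ asks for one item at rate $\lambda_r>0$. It follows a given simple path $p_r$, which ends at the first designated server of that item. All data are rational.

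A *placement* specifies the set $S_i\subseteq V$ of nodes caching each item $i$. It is *$k$-feasible* if every node $v$ belongs to at most $c_v+k$ of these sets.

For a request $r$ for item $i$, the caching gain $F_r(S_i)$ is the cost of carrying the item from the server to the first node of $p_r$ in $S_i$. It is zero if there is no such node. The caching gain rate of item $i$ is therefore

$$f_i(S)=\sum_{r\text{ for }i}\lambda_rF_r(S)=\sum_{r\text{ for }i}\ \max_{v\in S\cap p_r}\phi_r(v),\tag{1}$$

where $\phi_r\ge0$ is non-increasing along $p_r$ and an empty maximum is zero. Functions of this form are monotone and submodular.

Routing is *destination-based* if any two paths for the same item coincide after they meet. Shortest-path routing with consistent tie-breaking has this property. The topology is unrestricted, and different items may use different forests. Throughout,

$$\rho=\begin{cases}1&\text{under destination-based routing},\\ 1-1/e&\text{for arbitrary paths.}\end{cases}$$

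### 3.2. Utility and welfare

The *parties* are the items, the users (nodes where requests originate), or the requests. The benefit $z_j$ of party $j$ is the sum of $\lambda_rF_r$ over its requests. We omit parties whose benefit is zero under every placement.

Let $U(z)=z^{1-\alpha}/(1-\alpha)$, with $U(z)=\log z$ for α = 1. The welfare of $n$ parties is

$$W_\alpha(z)=U^{-1}\Big(\frac1n\sum_jU(z_j)\Big),\qquad W_\infty(z)=\min_jz_j.$$

For α ≥ 1, the welfare is zero if some $z_j$ is zero. The function $W_\alpha$ is monotone, concave and homogeneous. For finite α it has the same maximizers as the objective of [1] with zero shift.

We write OPT for the largest welfare of a 0-feasible placement. Finite values of α are fixed rationals, and $\varepsilon\in(0,1/2)$ is fixed.

### 3.3. Two examples

**Example 1: Exact capacities.** Let every node request every item directly from one server, over a link of cost 1. Then the $f_i$ are arbitrary additive functions. With $c_v=1$ and α = ∞, content fairness is the Santa Claus problem. Larger caches are no easier: give each node $c_v-1$ additional items, requested only there and at a very high rate. Hence, without spare slots, ratios above $1/2$ are NP-hard for every cache size [4].

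**Example 2: Unavoidable overload.** Take $n$ items and $V=\{0,1\}^n$, similarly to the cube instance of [13]. Item $i$ must choose one of the sets $\{v:v_i=0\}$ and $\{v:v_i=1\}$, whose nodes it values equally. Choosing each set with weight $1/2$ gives every node load $n/2$. Under *every* integral choice, however, the load of a uniformly random node is $\mathrm{Bin}(n,1/2)$. An additive violation independent of $n$ is therefore possible only if items may give up some of their copies.

## 4. Deterministic placement

**Theorem 1.** *Consider content fairness with fixed α ∈ [0, ∞] and ε. A randomized algorithm returns a $k$-feasible placement with*

$$k=O(\varepsilon^{-8})\qquad\text{and}\qquad W_\alpha\ge(\rho-\varepsilon)\,\mathrm{OPT}.$$

*The implied constant is absolute, and the guarantees hold on every run. The expected running time is polynomial.*

**Proof.** See Appendix A. ∎

In Theorems 1–3 and Corollary 1, calls to the Komlós algorithm of [15] are counted in its unit-cost real-RAM model. All other steps have polynomial bit complexity.

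The algorithm has three steps.

1. Solve a configuration LP, in which each item fractionally chooses a target gain and a set of nodes that approximately attains it.
2. Give each node of a configuration a weight equal to its relative marginal gain.
3. Apply Theorem 2 to select one configuration per item and trim it.

Only the first step depends on the routing or loses the factor ρ.

## 5. Rounding with constant additive violation

### 5.1. The rounding theorem

Let $\mathcal K$ be an explicit list of *configurations*. Each $C\in\mathcal K$ belongs to one item. It has a node set $S_C\subseteq V$, a profit $u_C$, and weights $a_C(v)\ge0$ on $S_C$ with sum at most 1. Let $x\ge0$ sum to 1 over the configurations of each item, and define the loads

$$y_v=\sum_{C:\,v\in S_C}x_C .$$

**Theorem 2.** *There is an absolute constant $K$ such that the following holds with $k=K\varepsilon^{-1}\log\varepsilon^{-1}$. One can select a configuration $C_i$ and a subset $S_i\subseteq S_{C_i}$ for each item $i$ so that:*

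1. *$a_{C_i}(S_{C_i}\setminus S_i)\le\varepsilon$ for every item $i$;*
2. *every node $v$ belongs to at most $y_v+k$ of the sets $S_i$;*
3. *$\sum_iu_{C_i}\ge\sum_Cu_Cx_C$.*

*With $k=O(\varepsilon^{-8})$, such a selection can be found in expected polynomial time for rational input. Conversely, properties 1 and 2 require $k=\Omega(\varepsilon^{-1})$ in the worst case as ε → 0.*

**Proof.** See Appendix B. ∎

### 5.2. Two signing lemmas

We round $x$ one binary digit at a time. Each step is an instance of the following problem.

Let $(\Omega,\mu)$ be a finite weighted set. Let $(A_C)$ be a family of subsets with $\mu(A_C)\le1$, such that every point lies in at most $D\ge2$ of them. Let $L$ be a collection of disjoint pairs $l=(C_l,C'_l)$ of indices. Each pair carries a vector $b_l\in\mathbb R^V$ with $\|b_l\|_2\le B$. Define

$$g_l=\mathbf 1_{A_{C_l}}-\mathbf 1_{A_{C'_l}},\qquad \Delta_y=\sum_{l\in L}y_lg_l\quad(y\in\mathbb R^L).$$

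Note that $\sum_l|g_l|\le D$ pointwise and $\int|g_l|\,d\mu\le2$.

**Lemma 1.** *In expected polynomial time one can find $\sigma\in\{\pm1\}^L$ with*

$$\int_{A_C}\Delta_\sigma^2\,d\mu=O(D^{5/3})\ \text{ for all }C,\qquad \Big\|\sum_l\sigma_lb_l\Big\|_\infty=O(D^{1/3}B).$$

**Proof.** See Appendix C. ∎

**Lemma 2.** *For an absolute constant $K_1$, there is $\sigma\in\{\pm1\}^L$ with*

$$\mu\big\{\omega\in A_C:|\Delta_\sigma(\omega)|>K_1\sqrt{D\log D}\big\}\le\frac1D\ \text{ for all }C,\qquad \Big\|\sum_l\sigma_lb_l\Big\|_\infty\le15B.$$

**Proof.** See Appendix D. ∎

Neither standard tool gives these lemmas directly. The local lemma does not control the coordinates of $\sum_l\sigma_lb_l$, since each may involve arbitrarily many signs. The Komlós theorem controls linear forms, and the conditions on $\Delta_\sigma$ are nonlinear.

For Lemma 1, we use the local lemma to split the pairs into groups with little internal overlap. We then sign the groups in turn, so that the interaction with earlier groups is linear. For Lemma 2, we construct a density with bounded Fisher information on the set of acceptable vectors.

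## 6. Extensions

**User and request fairness.** A user can keep its most valuable items in its own spare slots, which protects it for every finite α. For α < 1, request fairness reduces to Theorem 1.

**Theorem 3.** *For fixed α and ε in the ranges below, there are a constant $k=k(\alpha,\varepsilon)$ and an expected polynomial-time algorithm returning a $k$-feasible placement such that:*

1. *for user fairness with α < ∞, $\mathbb E\,W_\alpha\ge(\rho-\varepsilon)\mathrm{OPT}$;*
2. *for request fairness with α < 1 and destination-based routing, $W_\alpha\ge(1-\varepsilon)\mathrm{OPT}$.*

**Proof.** See Appendix E. ∎

**Allocation of goods.** View items as agents and nodes as goods with supplies $c_v$. Each agent receives at most one copy of each good.

**Corollary 1.** *For fixed α ∈ [0, ∞] and ε, $O(\varepsilon^{-8})$ extra copies of each good suffice to attain the following fractions of the original optimum of $W_\alpha$ in expected polynomial time:*

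- *$1-\varepsilon$ for additive valuations;*
- *$1-1/e-\varepsilon$ for normalized monotone submodular valuations, given by value oracles with rational values of polynomial length.*

**Proof.** The additive case is Example 1. For arbitrary paths, Appendix A uses only that the $f_i$ are normalized, monotone and submodular. ∎

## 7. Hardness

**Theorem 4.** *Fix any integer $k\ge0$. It is NP-hard to find a $k$-feasible placement attaining any of the following:*

1. *ratio $1-1/e+\varepsilon$ for content fairness on arbitrary paths, for any α ∈ [0, ∞];*
2. *ratio 1 for content fairness, for any α ∈ [0, ∞];*
3. *any positive ratio for request fairness, for any α ≥ 1;*
4. *any constant positive ratio for user fairness with α = ∞.*

*Parts 2–4 hold under destination-based routing.*

**Proof.** See Appendix F. ∎

The reductions are gap reductions, so they also exclude randomized algorithms unless NP ⊆ BPP. Part 1 shows that the constant ρ in Theorem 1 is optimal. Part 2 shows that the loss ε is necessary, and Example 1 shows that spare slots are necessary for α = ∞.

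## 8. Conclusion

A constant number of spare slots per cache makes deterministic content-fair caching approximable to the best possible ratio, up to ε, for every α. The same allowance does not suffice for max-min user fairness or for request fairness with α ≥ 1.

Our results are theoretical, and the constants are not optimized. The main remaining gap is algorithmic. A polynomial-time version of Lemma 2 would reduce the number of spare slots in Theorem 1 to $O(\varepsilon^{-1}\log\varepsilon^{-1})$.

## Appendix A. Proof of Theorem 1

We prove ratio $\rho(1-\varepsilon)^4$; rescaling ε then gives the theorem. Assume OPT > 0, since otherwise any placement will do. The use of approximate separation below is standard; see, e.g., [20].

**A price oracle.** Given $i$, a target $0\le T\le f_i(V)$, and prices $\pi\in\mathbb Q_+^V$, we can find in polynomial time a set $S$ with

$$f_i(S)\ge(1-\varepsilon)\rho T,\qquad \pi(S)\le\min\{\pi(S'):f_i(S')\ge T\}.\tag{2}$$

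For $T=0$, take $S=\emptyset$.

For arbitrary paths, scale the prices to integers. Sviridenko's algorithm [21] maximizes a monotone submodular function under a budget with ratio $1-1/e$. It reaches the value required in (2) whenever the budget is at least the minimum in (2). Binary search finds a successful budget that is zero or whose predecessor fails. This budget is at most the minimum.

Under destination-based routing, the paths for item $i$ form a forest, and each path runs from its source to a root. Let $N$ be the number of requests for $i$. Round every $\phi_r(v)$ down to a multiple of $\varepsilon T/N$. This lowers the value of any set by at most $\varepsilon T$.

Now use dynamic programming. A state consists of a node $v$, its nearest selected proper ancestor (if any), and the rounded gain of the requests originating in the subtree of $v$. Gains are capped at $\lceil N/\varepsilon\rceil$ units. The table stores the least price within the subtree. Once we decide whether to select $v$, the gain of the requests at $v$ is determined, and the children combine by a knapsack recursion. Trees combine in the same way. The cheapest set of rounded value at least $(1-\varepsilon)T$ satisfies (2).

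**The configuration LP.** First let α < ∞. Let $z_0$ be the least positive value of $f_i(\{v\})$. Every positive $f_i(S)$ is at least $z_0$. The targets for item $i$ are the numbers $z_0(1+\varepsilon)^j\le f_i(V)$ with $j\ge0$, together with 0 if α < 1.

Choose rationals $u(T)$ of polynomial length with $U(T/(1+\varepsilon))\le u(T)\le U(T)$, and scale them to integers for the search below. A configuration is a triple $(i,T,S)$ with $f_i(S)\ge(1-\varepsilon)\rho T$. Its profit is $u(T)$.

Let $(S_i^*)$ be an optimal placement. Let $T_i^*$ be the largest target not exceeding $f_i(S_i^*)$, and put $\gamma^*=\sum_iu(T_i^*)$. For a given γ, we seek $x$ as in Section 5.1 with loads $y_v\le c_v$ and profit at least γ. By Farkas' lemma, no such $x$ exists on a given list of configurations exactly when the following system has a solution:

$$\pi\ge0,\quad\theta\ge0,\quad\sum_i\eta_i+\sum_vc_v\pi_v\le\theta\gamma-1,\tag{3}$$

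$$\eta_i+\pi(S)\ge\theta u(T)\quad\text{for all listed }(i,T,S).\tag{4}$$

Run the ellipsoid method [22] on (3)–(4). At a point satisfying (3), test (4) on the oracle's output for every $(i,T)$, and stop with failure if all tests pass.

If all tests pass, (2) gives $\eta_i+\pi(S_i^*)\ge\theta u(T_i^*)$ for all $i$. Summing over $i$ contradicts (3) whenever $\gamma\le\gamma^*$. So for such γ the method ends with a polynomial-size list on which (3)–(4) is infeasible. Solving the LP on that list gives $x$. Binary search over γ yields profit at least $\gamma^*$.

**Rounding.** Order the set $S$ of each configuration arbitrarily. Let $a_C(v)$ be the marginal gain of $v$ in that order, divided by $f_i(S)$; use zero weights if $f_i(S)=0$. Submodularity gives $f_i(S')\ge a_C(S')f_i(S)$ for all $S'\subseteq S$.

Theorem 2 returns a $k$-feasible placement and targets $T_i$ such that $f_i(S_i)\ge(1-\varepsilon)^2\rho T_i$ and

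$$\sum_iU(T_i)\ge\sum_iu(T_i)\ge\sum_iu(T_i^*)\ge\sum_iU\big(f_i(S_i^*)/(1+\varepsilon)^2\big).$$

Homogeneity of $W_\alpha$ gives the claimed ratio.

For α = ∞, use one common target $T$ and zero profits. The same argument finds $x$ for every grid value $T\le\mathrm{OPT}$. Round the solution for the largest successful $T$. ∎

## Appendix B. Proof of Theorem 2

Let $q=\lceil3/\varepsilon\rceil$. For a sufficiently large absolute constant $K_2$, put $h=K_2q^9$ in the algorithmic version and $h=K_2q^2\log q$ in the existential version.

**Step 1: Dyadic values.** Choose $J=\lceil\log_2|\mathcal K|\rceil$. Round each $x_C$ down to a multiple of $2^{-J}$. Give the mass removed from each item to its most profitable configuration. The profit does not fall, and each load rises by at most 1. Call the result $x^J$.

**Step 2: Bins and level sets.** Call a pair $(C,v)$ with $v\in S_C$ *heavy* if $a_C(v)>1/q$, and *light* otherwise. Each configuration has fewer than $q$ heavy pairs. Let $y_v^H$ and $y_v^L$ be the heavy and light loads of $v$ under $x^J$, so that $y_v^H+y_v^L\le y_v+1$.

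Give the light pair $(C,v)$ mass $x_C^J$. Pack the light pairs at $v$ greedily into bins of mass at most $h$. Every bin but the last has mass at least $h-1\ge h/2$, so $v$ has at most $2y_v^L/h+1$ bins.

Let Ω consist of one copy of the interval $(0,1]$ for each bin, with Lebesgue measure. The *segment* of a light pair $(C,v)$ is $(0,a_C(v)]$ in the copy belonging to its bin. Let $A_C$ be the union of the segments of $C$. Then $\mu(A_C)\le1$. Cutting at the segment endpoints makes Ω a weighted set of polynomial size.

Write $N_x(\omega)=\sum_{C:\,\omega\in A_C}x_C$. Then $N_{x^J}(\omega)$ is at most the mass of the bin containing ω.

**Step 3: Removing binary digits.** For $j=J,\dots,1$, we pass from $(x^j,\Omega_j)$ to $(x^{j-1},\Omega_{j-1})$, starting from $\Omega_J=\Omega$. We use thresholds $d_j$, specified below, with

$$\sum_{j\ge1}d_j\le\frac h{2q}.\tag{5}$$

The entries of $x^j$ are multiples of $2^{-j}$, and we maintain

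$$N_{x^j}\le N_{x^J}+\sum_{j'>j}d_{j'}\le2h\quad\text{on }\Omega_j .$$

Consider the sets $A_C\cap\Omega_j$ with $x_C^j>0$. Every point lies in at most $D_j=2h2^j$ of them. For each item, an even number of the integers $2^jx_C^j$ are odd. Pair these configurations within the item. For a pair $l$, let $b_l$ be the difference of the indicator vectors of the two sets of heavy nodes. Then $\|b_l\|_2\le\sqrt{2q}$.

Obtain σ from Lemma 1 or Lemma 2. Add $2^{-j}\sigma_l$ to the coordinate of $C_l$ and subtract it from that of $C'_l$. Both σ and −σ satisfy the lemma, and we use one that does not lower the profit.

The resulting vector $x^{j-1}$ is non-negative and has the same sum for each item. Its entries are multiples of $2^{-(j-1)}$, and zero entries stay zero. On $\Omega_j$, the function $N$ changes by $2^{-j}\Delta_\sigma$. Delete the points where this change exceeds $d_j$ in absolute value, and call the rest $\Omega_{j-1}$. This preserves the invariant.

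*Using Lemma 1.* Set $d_j=h2^{-j/9}/(26q)$. Since $\sum_{j\ge1}2^{-j/9}<13$, (5) holds. By Markov's inequality, the measure deleted at step $j$ from a set in the current support is

$$O\Big(\frac{D_j^{5/3}}{4^jd_j^2}\Big)=O\big(q^2h^{-1/3}2^{-j/9}\big).$$

For large $K_2$, these amounts sum to at most $1/q$. Each heavy load changes in total by $\sum_j2^{-j}O(D_j^{1/3}\sqrt q)=O(q^{7/2})$.

*Using Lemma 2.* Set $d_j=2^{-j}K_1\sqrt{D_j\log D_j}$. Then $\sum_jd_j=O(\sqrt{h\log h})$, so (5) holds for large $K_2$. The measure deleted from a set is at most $\sum_j1/D_j\le1/q$. Each heavy load changes in total by $O(\sqrt q)$.

In both cases $x^0$ is integral and selects configurations $C_i$ satisfying property 3. Each $C_i$ was in the support at every step, so

$$\mu(A_{C_i}\setminus\Omega_0)\le1/q.$$

**Step 4: Trimming.** Keep all heavy pairs of the selected configurations. Keep a light pair if its segment meets $\Omega_0$. A discarded segment lies entirely outside $\Omega_0$, so each item loses weight at most $1/q$.

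Consider the kept segments in one bin. They are nested, and the shortest contains a point $\omega\in\Omega_0$. Their number is thus at most $N_{x^0}(\omega)$, which is at most the mass of the bin plus $h/(2q)$. Hence the number $n_v$ of kept light pairs at $v$ satisfies

$$n_v\le y_v^L+\Big(\frac{2y_v^L}h+1\Big)\frac h{2q}=\Big(1+\frac1q\Big)y_v^L+\frac h{2q}.$$

**Step 5: Removing the multiplicative excess.** For each item, sort its kept light pairs by non-increasing weight. Cut the list into blocks of $q$ pairs, the last possibly shorter. These pairs are the edges of a bipartite graph between blocks and nodes.

Value $1/q$ on every edge gives each block degree at most 1 and each node $v$ degree $n_v/q$. By integrality of bipartite flows, we can find an edge set with at most one edge per block and at least $\lfloor n_v/q\rfloor$ edges at each node $v$. Discard these pairs.

An item loses at most $1/q$ in its first block. In each later block, it loses at most $1/q$ times the weight of the preceding block. Together with Step 4, its loss is at most $3/q\le\varepsilon$. This proves property 1.

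The remaining light load at $v$ is at most

$$(1-1/q)n_v+1\le y_v^L+h/(2q)+1.$$

The total load is therefore at most $y_v+2+h/(2q)$ plus the change in the heavy load. The excess over $y_v$ is $O(q^8)$ in the algorithmic version and $O(q\log q)$ in the existential version. This proves property 2.

**Lower bound.** In Example 2, Khintchine's inequality gives $\mathbb E(\mathrm{Bin}(n,1/2)-n/2)_+\ge\sqrt n/6$. Property 2 thus forces at least $2^n(\sqrt n/6-k)$ copies to be discarded. Property 1 permits at most $\varepsilon n2^{n-1}$. Hence $k\ge\sqrt n/6-\varepsilon n/2$, and $n=\lceil(6\varepsilon)^{-2}\rceil$ gives $k=\Omega(\varepsilon^{-1})$. ∎

## Appendix C. Proof of Lemma 1

We use two known results.

- *Komlós signing* [15]. Given vectors of Euclidean norm at most 1, one can find in polynomial time signs whose signed sum has $\ell_\infty$ norm $O(1)$.
- *The constructive local lemma* [23]. Consider finitely many bad events determined by independent variables. Suppose that weights $w_E\in(0,1)$ satisfy $\Pr(E)\le w_E\prod_{E'}(1-w_{E'})$, where $E'$ ranges over the other events sharing a variable with $E$. Then resampling avoids all bad events in at most $\sum_Ew_E/(1-w_E)$ expected steps.

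Irrational thresholds and scale factors below may be replaced by rational upper bounds within a factor of two. All integrals are with respect to μ.

**Step 1: Groups with little overlap.** Let $m=\lceil D^{1/3}\rceil$. We find a coloring $\chi:L\to[m]$ such that, for every $C$,

$$\sum_{j=1}^m\int_{A_C}\Big(\sum_{\chi(l)=j}|g_l|\Big)^2=O(D^{5/3}).\tag{6}$$

Put $\kappa_{Cl}=\int_{A_C}|g_l|$ and $M_C(l,l')=\int_{A_C}|g_l||g_{l'}|$. Then

$$\kappa_{Cl}\le1,\qquad\sum_l\kappa_{Cl}\le D,\qquad\sum_C\kappa_{Cl}\le2D,\qquad\sum_{l'}M_C(l,l')\le D\kappa_{Cl}.$$

For each $C$, order the pairs with $\kappa_{Cl}>0$ by non-increasing $\kappa_{Cl}$. For $\nu\ge0$, class ν consists of those with $2^{-\nu-1}<\kappa_{Cl}\le2^{-\nu}$. Let $n_{C\nu}$ be the number of pairs in classes $0,\dots,\nu$. A pair $l$ contributes at most $4\kappa_{Cl}$ to the following sum, so

$$\sum_\nu2^{-\nu}n_{C\nu}\le4D.\tag{7}$$

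Color the pairs independently and uniformly. For each nonempty class, define

$$Y_{C\nu}=\sum_{l\text{ in class }\nu}\ \sum_{l'\text{ before }l}M_C(l,l')\Big(\mathbf 1[\chi(l)=\chi(l')]-\frac1m\Big).$$

This variable depends on at most $n_{C\nu}$ colors. Revealing the colors in order writes it as a sum of at most $n_{C\nu}$ martingale differences, each of absolute value at most $D2^{-\nu}$.

Set $w_\nu=2^{-2\nu-5}D^{-2}$ and

$$t_{C\nu}=D2^{-\nu}\Big(\frac{n_{C\nu}}{\sqrt D}+\sqrt D\ln\frac1{w_\nu}\Big).$$

Azuma's inequality gives

$$\Pr(Y_{C\nu}>t_{C\nu})\le\exp\Big(-\frac{t_{C\nu}^2}{2n_{C\nu}D^24^{-\nu}}\Big)\le w_\nu\,e^{-n_{C\nu}/(2D)}.$$

Give this bad event weight $w_\nu$. The color of $l$ is involved in an event of index ν only if $\kappa_{Cl}>2^{-\nu-1}$. It is therefore involved in at most $2^{\nu+2}D$ such events. The total weight of all events involving it is at most $\sum_\nu2^{\nu+2}Dw_\nu=1/(4D)$.

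Since $1-w\ge e^{-2w}$ for $w\le1/2$, the product in the local lemma is at least $e^{-n_{C\nu}/(2D)}$. The lemma applies. There are polynomially many events, so all are avoided in expected polynomial time.

By (7), $\sum_\nu t_{C\nu}=O(D^{3/2}\log D)$. Expanding the squares, the left side of (6) is at most

$$D+\frac{D^2}m+2\sum_\nu Y_{C\nu}\le D+\frac{D^2}m+O(D^{3/2}\log D)=O(D^{5/3}).$$

**Step 2: Signing the groups.** Process the colors in order. Let $\Delta^j=\sum_{\chi(l)\le j}\sigma_lg_l$ and $Z_j=\max_C\int_{A_C}(\Delta^j)^2$, with $\Delta^0=0$. For a pair $l$ of color $j$, define

$$\beta_{Cl}=\int_{A_C}\Delta^{j-1}g_l .$$

Cauchy–Schwarz and $\kappa_{Cl}\le1$ give

$$\sum_C\beta_{Cl}^2\le\sum_C\int_{A_C}(\Delta^{j-1})^2|g_l|\le D\int(\Delta^{j-1})^2|g_l|\le2DZ_{j-1}.$$

The last inequality holds because $g_l$ is supported on two sets of the family.

Apply Komlós signing to the concatenations of $(\beta_{Cl})_C/(2\sqrt{DZ_{j-1}})$ and $b_l/(2B)$, omitting the first part if $Z_{j-1}=0$. These vectors have norm at most 1. We obtain signs for color $j$ with

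$$\Big|\sum_{\chi(l)=j}\sigma_l\beta_{Cl}\Big|=O\big(\sqrt{DZ_{j-1}}\big)\ \text{ for all }C,\qquad\Big\|\sum_{\chi(l)=j}\sigma_lb_l\Big\|_\infty=O(B).$$

Summing the second bound over the colors gives $O(D^{1/3}B)$, as required. Moreover,

$$\int_{A_C}(\Delta^j)^2\le\int_{A_C}(\Delta^{j-1})^2+2\sum_{\chi(l)=j}\sigma_l\beta_{Cl}+\int_{A_C}\Big(\sum_{\chi(l)=j}|g_l|\Big)^2 .$$

Let $Z=\max_jZ_j$. Summing this inequality and using (6) gives $Z\le O(D^{5/3})+O(m\sqrt{DZ})$. Hence $Z=O(D^{5/3}+m^2D)=O(D^{5/3})$. ∎

## Appendix D. Proof of Lemma 2

We use two further results.

- *Signing into a convex set* [14, Corollary 2.3 and Lemma 2.4]. Let $P$ be a bounded, open, symmetric convex set. Suppose it supports a probability density $\psi\in W^{1,1}$ with $\int|\partial_u\psi|\le\kappa\|u\|_2$ for all $u$. Then any vectors of norm at most $1/(3\kappa)$ have a signed sum in $P$. The cube $(-1,1)^d$ supports such a density with $\kappa=\sqrt{2\pi}$.
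- *Gaussian correlation* [24]. Under the standard Gaussian measure γ, symmetric convex sets are non-negatively correlated. By integrating over level sets, so are bounded, even, log-concave functions.

**The density.** Let $R=\sqrt{12D\ln(2D)}$. Define an even convex $C^2$ function φ by

$$\varphi(0)=\varphi'(0)=0,\qquad\varphi''(s)=2\min\{1,(|s|-R)_+\}.$$

Then $\varphi(s)\le(|s|-R)_+^2$ and $(\varphi')^2\le4\varphi$. Also, $\varphi(s)\ge1$ for $|s|\ge R+2$. On $\mathbb R^L$, define

$$\Phi_C(y)=D\int_{A_C}\varphi(\Delta_y)\,d\mu,\qquad\Phi_0(y)=\frac{\|y\|_2^2}{100|L|},$$

$$\psi(y)\ \propto\ e^{-\|y\|_2^2/2}\prod_\Phi(1-\Phi(y))_+^3 .$$

The product ranges over $\Phi_0$ and all $\Phi_C$. Its factors are even and log-concave. The density ψ is $C^2$, and it is positive exactly on the bounded, open, symmetric convex set $P_1=\{y:\Phi(y)<1\text{ for all }\Phi\}$.

Let $E_\omega=\{y:|\Delta_y(\omega)|>R\}$. Under γ, the variable $\Delta_y(\omega)$ is a centered Gaussian of variance at most $D$. The Gaussian tail bound gives

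$$\gamma(E_\omega)\le2(2D)^{-6},\qquad\mathbb E_\gamma\Phi_C\le4D^2(2D)^{-6}\le\tfrac1{16},\qquad\mathbb E_\gamma\Phi_0=\tfrac1{100}.$$

We claim that for every Φ, and for $E=E_\omega$ or $E=\mathbb R^L$,

$$\mathbb E_\psi\big[\mathbf 1_E(1-\Phi)^{-2}\big]\le2\gamma(E).\tag{8}$$

Let $G$ be the product of the factors other than that of Φ. The left side equals

$$\frac{\mathbb E_\gamma[\mathbf 1_E(1-\Phi)_+G]}{\mathbb E_\gamma[(1-\Phi)_+^3G]}.$$

The complement of $E_\omega$ is symmetric and convex. By Gaussian correlation, the numerator is at most $\gamma(E)\,\mathbb E_\gamma G$. The denominator is at least $(1-3\mathbb E_\gamma\Phi)\,\mathbb E_\gamma G\ge\frac12\mathbb E_\gamma G$. This proves (8).

**Its Fisher information.** Fix a unit vector $u$, and put

$$H_C(y)=\int_{A_C}\Delta_u(\omega)^2\,\mathbf 1_{E_\omega}(y)\,d\mu(\omega).$$

On $P_1$, we have $\partial_u^2\Phi_C\le2DH_C$. Cauchy–Schwarz gives $(\partial_u\Phi_C)^2\le4D\Phi_CH_C\le4DH_C$. Likewise, $\partial_u^2\Phi_0\le2/100$ and $(\partial_u\Phi_0)^2\le4/100$. Therefore

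$$-\partial_u^2\log\psi\le1+\frac{0.18}{(1-\Phi_0)^2}+\sum_C\frac{18DH_C}{(1-\Phi_C)^2}.$$

Also,

$$\sum_C\int_{A_C}\Delta_u^2\le D\int\Delta_u^2\le D^2\sum_lu_l^2\int|g_l|\le2D^2 .$$

The function ψ and its first two derivatives vanish outside $P_1$, and $\int\partial_u^2\psi=0$. Using (8),

$$\int_{P_1}\frac{(\partial_u\psi)^2}\psi=\mathbb E_\psi[-\partial_u^2\log\psi]\le1+0.36+144D^3(2D)^{-6}<4 .$$

By Cauchy–Schwarz, $\int|\partial_u\psi|\le2$.

**Signing.** Take the product of ψ with the cube density on $(-1,1)^V$. It satisfies the hypothesis of [14] on $P_1\times(-1,1)^V$ with $\kappa=\sqrt{4+2\pi}$. Let $e_l$ be the standard basis vectors of $\mathbb R^L$. The vectors $(e_l/15,\ b_l/(15B))$ have norm at most $\sqrt2/15<1/(3\kappa)$.

Hence some σ satisfies $\sigma/15\in P_1$ and $\|\sum_l\sigma_lb_l\|_\infty\le15B$. Since $\Phi_C(\sigma/15)<1$, the points of $A_C$ with $|\Delta_\sigma|\ge15(R+2)$ have measure at most $1/D$. ∎

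## Appendix E. Proof of Theorem 3

**Request fairness.** Replace $\phi_r$ in (1) by $\phi_r^{1-\alpha}$, rounded down to a sufficiently fine rational grid. The sum of the resulting item values is $\sum_r(\lambda_rF_r)^{1-\alpha}$, up to an arbitrarily small relative error. Appendix A with fairness parameter 0 approximates its maximum within $1-(1-\alpha)\varepsilon$. Raising this ratio to the power $1/(1-\alpha)$ gives at least $1-\varepsilon$.

**User fairness: fractional solution.** We use the concave relaxation of [1,3]. Let $y_{vi}\in[0,1]$ with $\sum_iy_{vi}\le c_v$. For each link of $p_r$, multiply its cost by $\min\{1,\sum_vy_{vi}\}$, where the sum is over the nodes of $p_r$ preceding the link. Let $L_r(y)$ be the total over the links. This function is concave and equals $F_r$ at integral points.

Let $\zeta_u=\sum_{r\text{ from }u}\lambda_rL_r(y)$. By convex optimization, find $y$ with $W_\alpha(\zeta)\ge(1-\varepsilon)\mathrm{OPT}$.

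Independently for each item, draw a set $S_i$ with marginals $y_{vi}$ and $\mathbb EF_r(S_i)\ge\rho L_r(y)$, as follows.

- For arbitrary paths, sample the nodes independently, as in [3].
- For destination-based routing, use systematic sampling [25]. Let $H(v)$ be the sum of $y_{wi}$ over $v$ and its ancestors. For one uniform $\theta_i\in[0,1)$, include $v$ if $(H(v)-y_{vi},H(v)]$ meets $\theta_i+\mathbb Z$. The intervals along a path are adjacent, so a subpath is hit with probability $\min\{1,\sum_vy_{vi}\}$.

**Placement.** Give the items independent uniform times in $[0,1]$. Node $v$ stores the earliest $c_v+k$ items $i$ with $v\in S_i$. In addition, each user stores the $k$ items that give it the largest gain rate when cached locally, or all its items if there are fewer. The placement is $2k$-feasible.

Fix a user $u$. Let $O$ be its gain rate from these locally stored items. Let $T$ be its expected gain rate from the other items under the sets $S_i$. Then $m_u=O+T\ge\rho\zeta_u$, and each other item contributes at most $O/k$. Normalize so that $m_u=1$.

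Fix $s\in(0,1)$. Let $R_s$ be the gain rate under the sets $S_i$ from the other items with time at most $s$. Let $\Lambda_s$ be the part of it lost through rejections. Then

$$z_u\ge O+R_s-\Lambda_s,\qquad\mathbb ER_s=sT.$$

A request loses gain only if the first node of its path in $S_i$ rejects the item. For an item with time at most $s$, this needs $c_v+k$ other such items at that node. Their expected number is at most $s(c_v+k)$. The Chernoff bound therefore gives $\mathbb E\Lambda_s\le(se^{1-s})^ks$.

If $O\ge s^2$, then $z_u\ge s^2$. Otherwise, $R_s$ is a sum of independent terms in $[0,s^2/k]$. Since $O+\mathbb ER_s\ge s$, the event $z_u<s^2$ forces either $\mathbb ER_s-R_s$ or $\Lambda_s$ to exceed $s(1-s)/2$. The Chernoff and Markov inequalities give

$$\Pr(z_u<s^2)\le P_k(s):=\min\Big\{1,\ e^{-k(1-s)^2/(8s)}+\frac{2(se^{1-s})^k}{1-s}\Big\}.$$

With $\beta=\alpha+1$, it follows that

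$$\mathbb Ez_u^{-\beta}\le1+\int_0^12\beta s^{-2\beta-1}P_k(s)\,ds .$$

The integral is finite for $k>2\beta$, and $P_k$ decreases pointwise to zero. Hence some $k=k(\alpha,\varepsilon)$ makes the right side at most $(1-\varepsilon)^{-\beta}$.

Undo the normalization. The power mean inequality gives $\mathbb EU(z_u)\ge U((1-\varepsilon)m_u)$ for every user. Since $U^{-1}$ is increasing and convex,

$$\mathbb EW_\alpha(z)\ge(1-\varepsilon)W_\alpha(m)\ge(1-\varepsilon)^2\rho\,\mathrm{OPT}.$$

Rescaling ε completes the proof. ∎

## Appendix F. Proof of Theorem 4

In all the constructions, a link from the server costs 1 and every other link costs 0.

**Part 1.** We use the following form of Feige's hardness theorem [26, Proposition 3.2]. For every small $\eta>0$, given an integer $b$ and a normalized unweighted coverage function $f$, it is NP-hard to distinguish between two cases:

- (yes) some set of size $b$ has value 1;
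- (no) every $S$ with $|S|\le2b$ has $f(S)\le1-e^{-|S|/b}+\eta$.

Identify the ground set with $\mathbb Z_n$. Take a complete network on $\mathbb Z_n$ plus a server, with capacity $tb$ at each node. For each $j\in\mathbb Z_n$, create $t$ items with gain function $f(S-j)$. To realize this function, use one request per coverable element. Its path visits the shifted sets containing that element and then the server.

In the yes case, the shifts of a cover give every node load $tb$ and every item value 1.

In the no case, the tangent line at $|S|=b$ gives

$$f(S)\le1-\frac1e+\frac{|S|/b-1}e+\eta .$$

This holds for all $S$, because the right side exceeds 1 when $|S|>2b$. In a $k$-feasible placement, the average of $|S_i\cap\mathbb Z_n|$ is at most $b+k/t$. Hence

$$W_\alpha\le W_0\le1-1/e+k/(etb)+\eta.$$

Choose $t$ large and η small.

**Parts 2 and 3.** Austrin, Guruswami and Håstad [27] prove the following for every fixed $g\ge1$. Given a CNF formula with $2g+1$ literals per clause, it is NP-hard to distinguish between two cases: some assignment satisfies at least $g$ literals in every clause, or the formula is unsatisfiable. Take $g=k+1$ and $t=k+4g+2$.

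For each variable, create a hub of capacity $t$, and create $t$ items for each of its two literals. For each clause and each choice of $2g+1$ distinct items, one for each literal position, create a leaf of capacity $g+1$. The leaf requests each chosen item along the path from the leaf through the item's hub to the server. This routing is destination-based. Items that are never requested are ignored and treated as uncached.

In the yes case, each hub stores the items of its true literal. Each leaf stores its items of false literals, of which there are at most $g+1$. Every request has gain 1.

In the no case, consider any $k$-feasible placement. Each hub misses at least $t-k=2(2g+1)$ of its $2t$ items. So one of its literals has at least $2g+1$ missing items; declare that literal false. Some clause has only false literals. One of its leaves thus requests $2g+1$ items, all missing from their hubs. That leaf stores at most $g+1+k=2g$ items, so some request has gain 0.

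For request fairness with α ≥ 1, the welfare is positive in the yes case and zero in the no case. This proves Part 3. For Part 2, normalize the total request rate of each item to 1. Content welfare is then 1 in the yes case and less than 1 in the no case.

**Part 4.** Take $R$ disjoint copies of the last instance, where $R$ is a constant. For each choice of one request from every copy, add a user node of capacity 1, adjacent to the $R$ corresponding leaves. These users replace the leaves as sources. Each issues its $R$ requests at rate 1 through those leaves. Routing remains destination-based.

In the yes case, every user gains $R$. In the no case, every copy has a request whose item is absent from both its leaf and its hub. The user formed from these requests gains only from its own cache, and so gains at most $k+1$. The ratio $(k+1)/R$ can be made arbitrarily small. ∎
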